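# Sharp Steady Error and Exact Convergence of the Consensus-Based Distributed Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— The consensus-based augmented Lagrangian method C-ADAL of Zhang and Zavlanos is known to converge at rate $O(1/k)$ up to a steady error of order $\beta^\alpha$, where $\alpha$ is the number of consensus steps and $\beta$ is the contraction factor of the weight matrix $W$. We determine the true size of this error. The constraint violation has no steady error, and the cost has steady error $O(\beta^{2\alpha})$. For symmetric weights obeying a mild eigenvalue bound, the error is zero even with one consensus step, and we find the exact range of admissible stepsizes. For nonsymmetric $W^\alpha$ and dense constraints, the worst-case error is positive, and for large $\alpha$ it has order exactly $\|W^\alpha-(W^\alpha)^T\|^2$. The analysis includes Tracking-ADMM and shows that its symmetry assumption is necessary. It also yields a corrected method that is exact on directed networks, with a communication bound that grows only logarithmically in the number of agents when the constraints are sparse.**

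## I. INTRODUCTION

Many tasks in control, estimation and resource allocation require a network of agents to minimize a total cost while sharing resources. A standard model is

$$\min\ F(x)\triangleq\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad r(x)\triangleq\sum_{i=1}^N A_ix_i-b=0,\quad x_i\in\mathcal X_i, \tag{1}$$

where the convex, possibly nonsmooth cost $f_i$, the set $\mathcal X_i\subset\mathbb R^{n_i}$ and the matrix $A_i\in\mathbb R^{m\times n_i}$ are private to agent $i$. The problem has *degree at most $q$* if each of the $m$ constraints involves at most $q\le N$ agents. The agents average their data through a doubly stochastic matrix $W$ with contraction factor $\beta<1$.

The Accelerated Distributed Augmented Lagrangian (ADAL) method [2], [3] solves (1) at rate $O(1/k)$ for stepsizes $\tau<1/q$, provided that coupled agents communicate directly. Zhang and Zavlanos [1] removed this proviso by running $\alpha$ consensus steps per iteration. Their Theorem III.9 bounds both the cost error and the constraint violation of the resulting method, C-ADAL, by $O(1/k)+C\epsilon$, where $\epsilon$ is at best of order $\beta^\alpha$.

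Other algorithms avoid a steady error. On undirected networks, exact $O(1/k)$ rates are given in [5]–[8]. The method closest to C-ADAL is Tracking-ADMM [4], which assumes symmetric positive semidefinite weights and whose rate is covered by [7]. On directed networks, [9] obtains an $O(1/k)$ rate with a growing number of consensus steps per iteration, and [10] obtains an $O(1/k)$ dual rate for strongly convex costs. To our knowledge, it was not known whether the steady error of C-ADAL actually occurs, or whether Tracking-ADMM needs symmetry.

We answer both questions by analyzing a family that contains the two methods.

1. For every $\alpha\ge1$ and every stepsize allowed in [1], the constraint violation of C-ADAL tends to zero and the steady cost error is $O(\beta^{2\alpha})$ (Theorem III.5).
2. For symmetric weights, we give a necessary and sufficient stepsize condition for exact $O(1/k)$ convergence (Theorem IV.2). For C-ADAL with Metropolis weights, $\alpha=1$ and dense constraints, it is $N\tau(2+\tau)\le4$ on every connected graph. For ADAL it is $q\tau(2+\tau)\le4$, about twice the range of [2], [3] for large $q$.
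3. For every nonsymmetric $W^\alpha$, Tracking-ADMM and C-ADAL with $\tau\le1/N$ each fail on some problem. As $\alpha$ grows, our upper and lower bounds on the steady error agree within a factor $8+o(1)$ (Theorem IV.3).
4. One additional variable removes the error on directed networks. Normalized accuracy $\varepsilon$ then takes $O\big(\sqrt q\log(70N/q)/((1-\beta)\varepsilon)\big)$ communication rounds, without strong convexity and with $\alpha$ independent of $\varepsilon$ (Theorem III.6).

The augmented multiplier used below comes from [1]–[3]. Viewing an algorithm as a linear system in feedback with a subdifferential is standard [11], and a passivity interpretation of Tracking-ADMM is given in [12]. At $\tau=1$ our threshold reduces to the constant $4/3$ known for centralized methods [13], [14]. An example in which a continuous-time saddle-point flow fails on a digraph appears in [15]. The additional variable in item 4 follows the recursion of distributed dual averaging [16].

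Section II states the assumptions and the algorithm. Section III proves the upper bounds, Section IV constructs the worst-case examples, and Section V concludes.

## II. PROBLEM FORMULATION

We work in the setting of [1], but do not require the initial estimates to be close to each other. Let $\mathcal X=\prod_i\mathcal X_i$, $J=\mathbf 1\mathbf 1^T/N$ and $\Pi=I-J$.

**Assumption II.1.** Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and each $\mathcal X_i$ is convex and compact.

**Assumption II.2.** Problem (1) has a solution $x^\star$ and a multiplier $\lambda^\star$, so that $F^\star\triangleq F(x^\star)\le F(x)+\langle\lambda^\star,r(x)\rangle$ on $\mathcal X$.

**Assumption II.3.** $W$ is doubly stochastic and $\|W-J\|\le\beta<1$.

Fix a penalty $\rho>0$, a stepsize $\tau\in(0,1]$, a gain $g>0$ and an integer $\alpha\ge1$. Put

$$V=W^\alpha,\qquad U=V-J,\qquad \sigma=\beta^\alpha\ge\|U\|,\qquad\theta=g\tau,\qquad\eta=\rho\theta/N.$$

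---

**Algorithm 1**

**Require:** $x_i^0\in\mathcal X_i$, any $\lambda_i^0$, and $y_i^0$ with $\sum_iy_i^0=\sum_iA_ix_i^0$. For $k=0,1,\dots$, agent $i$ performs the following steps.

1. Obtain $\tilde\lambda_i^k=\sum_jV_{ij}\lambda_j^k$ and $\tilde y_i^k=\sum_jV_{ij}y_j^k$ by $\alpha$ consensus steps. Form the price $p_i^k=\tilde\lambda_i^k+\rho g(\tilde y_i^k-b/N)$.
2. Choose
$$\hat x_i^k\in\arg\min_{x_i\in\mathcal X_i}\ f_i(x_i)+\langle p_i^k,A_ix_i\rangle+\tfrac\rho2\|A_i(x_i-x_i^k)\|^2.\tag{2}$$
3. Set $x_i^{k+1}=x_i^k+\tau(\hat x_i^k-x_i^k)$.
4. Set
$$y_i^{k+1}=\tilde y_i^k+A_i(x_i^{k+1}-x_i^k),\qquad\lambda_i^{k+1}=\tilde\lambda_i^k+\rho\theta(y_i^{k+1}-b/N).\tag{3}$$

---

Expanding the square in the local objective of [1] shows that $g=N$ is exactly C-ADAL. If moreover $V=J$, it is ADAL. The choice $g=\tau=1$ is Tracking-ADMM with weight matrix $V$. As in [1], the output is $\tilde x^K=\frac1K\sum_{k<K}\hat x^k$.

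## III. CONVERGENCE ANALYSIS

We split the prices into their network average and a disagreement term. We then show that the disagreement contributes a telescoping sum, a quadratic form in the steps, and an antisymmetric term. When the quadratic form is controlled, only the last of these can cause a steady error.

Local vectors are stacked as the rows of $N\times m$ arrays with the Euclidean norm. Matrices of size $N\times N$ act from the left and carry the spectral norm. Define

$$u_i^k=A_i(x_i^k-x_i^\star),\qquad \hat u_i^k=A_i(\hat x_i^k-x_i^\star),\qquad d^k=\hat u^k-u^k,$$

so that $u^{k+1}=u^k+\tau d^k$. Let $R^2=\max_{x\in\mathcal X}\sum_i\|A_i(x_i-x_i^\star)\|^2$. All iterates lie in $\mathcal X$, hence $\|u^k\|,\|\hat u^k\|\le R$.

These arrays belong to the subspace $\mathcal L=\prod_i\operatorname{range}A_i$. Each column of an array $d\in\mathcal L$ has at most $q$ nonzero entries. In particular, $\|Jd\|^2\le\frac qN\|d\|^2$.

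### A. Evolution of the averages

Let $\lambda_a^k$ and $y_a^k$ be the network averages, and let $\bar\lambda^k=\lambda_a^k+(1-\tau)\frac{\rho g}Nr(x^k)$.

**Lemma III.1.** For all $k\geq 0$,

$$\bar\lambda^{k+1}=\bar\lambda^k+\eta\,r(\hat x^k),\qquad Jp^k=\mathbf 1(\bar\lambda^k)^T+\rho\theta Ju^k.\tag{4}$$

*Proof.* Averaging (3) gives $Ny_a^k-b=r(x^k)$ by induction, and then $\lambda_a^{k+1}=\lambda_a^k+\eta r(x^{k+1})$. Thus $\bar\lambda^{k+1}=\lambda_a^k+\frac{\rho g}Nr(x^{k+1})$. The first identity follows from $r(x^{k+1})=(1-\tau)r(x^k)+\tau r(\hat x^k)$. The average price is $\lambda_a^k+\frac{\rho g}Nr(x^k)=\bar\lambda^k+\eta r(x^k)$. Since $\sum_iu_i^k=r(x^k)$, this is the second identity. ∎

### B. Consensus error

**Lemma III.2.** Let $H_j=(1+\tau j)U^j$ and $e^k=U^{k+1}\big(\lambda^0+\rho g(1+\tau k)y^0\big)$. Then

$$\Pi p^k=e^k+\rho\theta\sum_{j=1}^kH_jd^{k-j}.\tag{5}$$

*Proof.* Since $UV=U^2$ and $U\mathbf 1=0$, induction in (3) gives

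$$Uy^k=U^{k+1}y^0+\tau\sum_{j=1}^kU^jd^{k-j},$$

$$U\lambda^k=U^{k+1}\lambda^0+\rho\theta\Big(kU^{k+1}y^0+\tau\sum_{j=1}^kjU^jd^{k-j}\Big).$$

Substitute these into $\Pi p^k=U\lambda^k+\rho gUy^k$. ∎

The number $E=\sum_k\|e^k\|$ is finite, and it is zero if the initial estimates agree. Define

$$H=\sum_{j\ge1}H_j,\qquad S=\frac{H-H^T}2,\qquad h(w)=\frac w{1+w}+\frac{\tau w}{(1+w)^2}.$$

The function $h$ increases on $[0,1]$, and $h(1)=(2+\tau)/4$. For symmetric $V\succeq0$, let

$$h_q=\max\{v^Th(V)v:\ \|v\|=1,\ v\text{ has at most }q\text{ nonzero entries}\}.$$

Our bounds involve two numbers, $\kappa$ and $\mu$. They may be taken from any row of the following table whose hypothesis holds.

| Case | Hypothesis | $\kappa$ | $\mu$ |
|---|---|---|---|
| (a) | none | $2\theta\sigma/(1-\sigma)^2$ | $\mu_0\triangleq(1-\frac\tau2)\big(1-\theta h(1)\frac qN\big)$ |
| (b) | none | $\theta\lVert S\rVert$ | $\mu_0-4\theta\sigma/(1-\sigma)^3$ |
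| (c) | $V=V^T\succeq(\tau-1)I$ | $0$ | $(1-\frac\tau2)(1-\theta h(1))$ |
| (d) | $V=V^T\succeq0$ | $0$ | $(1-\frac\tau2)(1-\theta h_q)$ |

Let $C_0=\tau H/2$ and $C_n=H_n+\tau\sum_{j>n}H_j$ for $n\ge1$. For an absolutely summable sequence $d=(d^k)_{k\ge0}$ in $\mathcal L$, put

$$\begin{aligned}Q(d)&=\sum_{t,n\ge0}\langle C_nd^t,d^{t+n}\rangle,\\ D(d)&=\Big(1-\frac\tau2\Big)\sum_k\big(\|d^k\|^2-\theta h(1)\|Jd^k\|^2\big)+\theta Q(d).\end{aligned}\tag{6}$$

**Lemma III.3.** We always have $D(d)-\theta Q(d)\ge\mu_0\sum_k\|d^k\|^2$. In cases (b)–(d), $D(d)\ge\mu\sum_k\|d^k\|^2$.

*Proof.* The first claim follows from $\|Jd^k\|^2\le\frac qN\|d^k\|^2$. Case (b) then follows from the Cauchy–Schwarz inequality and

$$\sum_n\|C_n\|\le\sum_j\big(j+\tfrac12\big)\|H_j\|\le\sum_j2j(j+1)\sigma^j=\frac{4\sigma}{(1-\sigma)^3}.\tag{7}$$

Now let $V$ be symmetric, and diagonalize it in an orthonormal basis containing $\mathbf 1/\sqrt N$. Every $C_n$ annihilates $\mathbf 1$. On any other basis vector, with eigenvalue $w\in(-1,1)$, it acts as a scalar $C_n(w)$. By Parseval's identity, the contribution of this component to $Q$ is at least its squared $\ell_2$ norm times $\min_\omega\psi_w(\omega)$, where $\psi_w(\omega)=\sum_nC_n(w)\cos n\omega$.

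Using $\frac12+\sum_{n=1}^{j-1}\cos n\omega=\frac12(\cot\frac\omega2\sin j\omega-\cos j\omega)$, we obtain

$$\psi_w(\omega)=\sum_{j\ge1}(1+\tau j)w^j\Big[\Big(1-\frac\tau2\Big)\cos j\omega+\frac\tau2\cot\frac\omega2\,\sin j\omega\Big].\tag{8}$$

Let $P=1-2w\cos\omega+w^2$. The geometric series and its derivative give

$$\sum_{j\geq1}w^j\cos j\omega=\frac{1-w^2-P}{2P},\qquad\sum_{j\geq1}jw^j\cos j\omega=\frac{(1-w^2)^2-(1+w^2)P}{2P^2},$$

$$\sum_{j\geq1}(1+\tau j)w^j\sin j\omega=w\sin\omega\Big(\frac1P+\frac{\tau(1-w^2)}{P^2}\Big).$$

Also, $2w\cot\frac\omega2\sin\omega=(1+w)^2-P$. Collecting powers of $P$ in (8),

$$2\psi_w(\omega)=-1+\frac{(1-w)(1+w-\tau)+\tau^2w^2}P+\frac{\tau(1-w^2)(1+w)(1-w+\tau w)}{P^2}.\tag{9}$$

Both numerators are nonnegative when $w\ge\tau-1$. Hence $\psi_w$ is smallest where $P$ is largest.

If $w\ge0$, this occurs at $\omega=\pi$, and (8) gives $\psi_w\ge-(1-\frac\tau2)h(w)$. In case (d), therefore,

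$$D(d)\ge\Big(1-\frac\tau2\Big)\sum_k\langle(I-\theta h(V))d^k,d^k\rangle.$$

Applying the definition of $h_q$ to each column of $d^k$ proves (d).

If $\tau-1\le w<0$, then $P\le(1-w)^2$. Put $t=\frac{1+w}{1-w}$ and $a=\frac{1+w-\tau}{1-w}=t-\frac\tau2(1+t)\ge0$. By (9),

$$\begin{aligned}2\psi_w+1&\ge a+\frac{\tau^2}4(1-t)^2+\tau t^2\Big(1-\frac\tau2(1-t)\Big)\\&=\frac{\tau^2}4+(1+\tau t)a+\frac{\tau^2t^2(1+2t)}4\ \ge\ \frac{\tau^2}4.\end{aligned}$$

Thus $\psi_w\ge-(1-\frac\tau2)h(1)$ for all $w\in[\tau-1,1)$, which proves (c). ∎

### C. Primal optimality and feasibility

Let $B=\frac\rho{2\tau}(1+\theta\|H\|)\|u^0\|^2+RE$ and $\bar u^k=u^k+\frac\tau2d^k$.

**Lemma III.4.** In any of cases (a)–(d) with $\mu\ge0$, and for every $K\ge1$,

$$\begin{aligned}&\sum_{k<K}\big[F(\hat x^k)-F^\star+\langle\bar\lambda^0,r(\hat x^k)\rangle\big]+\frac{\eta K^2}2\|r(\tilde x^K)\|^2\\&\qquad+\rho\sum_{k<K}\Big[\mu\|d^k\|^2-\kappa R\|d^k\|+\frac\theta2\|J\bar u^k\|^2\Big]\le B.\end{aligned}\tag{10}$$

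*Proof.* The optimality condition of (2) gives, for every $x\in\mathcal X$,

$$F(\hat x^k)-F(x)+\sum_i\langle p_i^k+\rho d_i^k,A_i(\hat x_i^k-x_i)\rangle\le0.\tag{11}$$

We take $x=x^\star$ and bound $\sum_{k<K}\langle\rho d^k+Jp^k+\Pi p^k,\hat u^k\rangle$ from below.

Within this proof, redefine the sequences for $k\ge K$ by $\hat u^k=0$, $d^k=-u^k$ and $u^{k+1}=u^k+\tau d^k$. They remain in $\mathcal L$ and decay geometrically. Sums without limits run over all $k\ge0$.

*The proximal term.* Telescoping $\|u^k\|^2$ yields

$$\sum\langle d^k,\hat u^k\rangle=-\frac{\|u^0\|^2}{2\tau}+\Big(1-\frac\tau2\Big)\sum\|d^k\|^2.\tag{12}$$

*The average price.* By (4),

$$\sum_{k<K}\langle\bar\lambda^k-\bar\lambda^0,r(\hat x^k)\rangle=\frac{\eta K^2}2\|r(\tilde x^K)\|^2-\frac{\rho\theta}2\sum\|J\hat u^k\|^2.$$

Moreover, $2\langle Ju^k,\hat u^k\rangle-\|J\hat u^k\|^2=\|Ju^k\|^2-\|Jd^k\|^2$, and

$$\sum\|Ju^k\|^2\ge\frac12\sum\big(\|Ju^k\|^2+\|Ju^{k+1}\|^2\big)=\sum\Big(\|J\bar u^k\|^2+\frac{\tau^2}4\|Jd^k\|^2\Big).$$

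Since $\frac12(1-\frac{\tau^2}4)=(1-\frac\tau2)h(1)$, it follows that

$$\begin{aligned}\sum_{k<K}\langle Jp^k,\hat u^k\rangle\ge{}&\sum_{k<K}\langle\bar\lambda^0,r(\hat x^k)\rangle+\frac{\eta K^2}2\|r(\tilde x^K)\|^2\\&+\rho\theta\sum\Big[\frac12\|J\bar u^k\|^2-\Big(1-\frac\tau2\Big)h(1)\|Jd^k\|^2\Big].\end{aligned}\tag{13}$$

*The disagreement.* By (5), $\sum_{k<K}\langle\Pi p^k,\hat u^k\rangle\ge-RE+\rho\theta\Gamma$, where

$$\Gamma=\sum_{t\ge0}\sum_{j\ge1}\langle H_jd^t,\hat u^{t+j}\rangle.$$

In case (a), the bound $\sum_j\|H_j\|\le2\sigma/(1-\sigma)^2$ gives $\theta\Gamma\ge-\kappa R\sum_{t<K}\|d^t\|$.

In the other cases, we substitute

$$\hat u^{t+j}=\bar u^t+\frac\tau2d^t+\tau\sum_{n=1}^{j-1}d^{t+n}+d^{t+j}$$

and obtain $\Gamma=\sum_t\langle Hd^t,\bar u^t\rangle+Q(d)$. The symmetric part of $H$ telescopes. The antisymmetric part contributes $\langle Sd^t,u^t\rangle$, which vanishes for $t\ge K$ because $d^t=-u^t$ there. Hence

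$$\Gamma=-\frac{\langle Hu^0,u^0\rangle}{2\tau}+\sum_{t<K}\langle Sd^t,u^t\rangle+Q(d),\tag{14}$$

where $\theta\langle Sd^t,u^t\rangle\ge-\kappa R\|d^t\|$.

Now add the three estimates. Their quadratic terms in $d$ sum to $\rho(D-\theta Q)$ in case (a), and to $\rho D$ otherwise. Apply Lemma III.3 and discard the nonnegative terms with $k\ge K$. ∎

**Theorem III.5.** *Let Assumptions II.1–II.3 hold. Take $(\kappa,\mu)$ from any applicable case, with $\mu>0$ or $\mu=\kappa=0$. Put*

$$\Delta=\frac{\rho\kappa^2R^2}{4\mu}\qquad(\Delta=0\text{ if }\kappa=0).$$

*Then, for all $K\ge1$,*

$$-\|\lambda^\star\|\,\|r(\tilde x^K)\|\le F(\tilde x^K)-F^\star\le\frac1K\Big(B+\frac{\|\bar\lambda^0\|^2}{2\eta}\Big)+\Delta,\tag{15}$$

$$\|r(\tilde x^K)\|\le\frac1K\Bigg(\frac{2\|\bar\lambda^0-\lambda^\star\|}\eta+\sqrt{\frac{2(B+K\Delta)}\eta}\Bigg).\tag{16}$$

*If $\kappa=0<\mu$, then also $F(\hat x^k)\to F^\star$ and $r(\hat x^k)\to0$. If $0$ lies in the relative interior of $r(\mathcal X)$, then $\|r(\tilde x^K)\|=O(1/K)$ even when $\Delta>0$.*

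*Proof.* We have $\rho(\kappa R\|d^k\|-\mu\|d^k\|^2)\le\Delta$. Write $\tilde r=r(\tilde x^K)$. Convexity of $F$ and (10) give

$$F(\tilde x^K)-F^\star+\langle\bar\lambda^0,\tilde r\rangle+\frac{\eta K}2\|\tilde r\|^2\le\frac BK+\Delta.$$

Completing the square proves the upper bound in (15). Assumption II.2 gives the lower bound, as well as

$$\frac{\eta K}2\|\tilde r\|^2-\|\bar\lambda^0-\lambda^\star\|\,\|\tilde r\|\le\frac BK+\Delta.$$

Solving this quadratic inequality proves (16).

Let $\kappa=0<\mu$. Combine (10) with

$$K\langle\lambda^\star-\bar\lambda^0,\tilde r\rangle\le\frac{\eta K^2}2\|\tilde r\|^2+\frac{\|\lambda^\star-\bar\lambda^0\|^2}{2\eta}.$$

This shows that the nonnegative sequences $F(\hat x^k)-F^\star+\langle\lambda^\star,r(\hat x^k)\rangle$, $\|d^k\|^2$ and $\|J\bar u^k\|^2$ are summable. Thus $J\hat u^k\to0$, and both limits follow.

For the last claim, note that $p_i^k+\rho d_i^k-\bar\lambda^k$ is bounded by (4) and (5). Put $\ell^k=\bar\lambda^k-\bar\lambda^0$, which lies in the span of $r(\mathcal X)$. By (11), there is a constant $M$ with $\langle\ell^k,r(\hat x^k)-r(x)\rangle\le M$ for all $k$ and all $x\in\mathcal X$.

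For a fixed small $c>0$ and $\ell^k\ne0$, we can choose $r(x)=-c\ell^k/\|\ell^k\|$. This gives $\langle\ell^k,r(\hat x^k)\rangle\le M-c\|\ell^k\|$. The increments $\ell^{k+1}-\ell^k=\eta r(\hat x^k)$ are bounded, so $\|\ell^k\|$ decreases whenever it exceeds a fixed constant. Hence $\ell^K=\eta K\tilde r$ is bounded. ∎

For C-ADAL with $\tau\le1/q$, we have $\mu_0\ge(2-\tau)^2/8\ge1/8$. Case (a) therefore applies for every $\alpha\ge1$ and gives

$$\Delta\le\frac{8\rho R^2(N\tau)^2\,\beta^{2\alpha}}{(1-\beta^\alpha)^4}.$$

As $\sigma\to0$, the coefficient of $1/K$ in (15) tends to the coefficient in the upper bound of [1, Theorem III.9].

Metropolis weights on a connected undirected graph are symmetric and satisfy $W_{ii}\ge1/N$. Gershgorin's theorem gives $W\succeq(2/N-1)I$. So case (c) applies to C-ADAL with $\alpha=1$ whenever $N\tau(2+\tau)\le4$, and then $\Delta=0$.

### D. Removing the error on directed networks

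Identity (14) suggests changing the kernel $(H_j)$ so that it sums to zero. Let each agent keep one more vector $s_i^k$, transmitted together with $\lambda_i^k$ and $y_i^k$:

$$s^0=0,\qquad s^{k+1}=Vs^k+p^k.\tag{17}$$

The *corrected algorithm* uses $s_i^{k+1}-s_i^k$ in place of $p_i^k$ in (2) and is otherwise unchanged.

**Theorem III.6.** *Let Assumptions II.1–II.3 hold, and let $8\theta\sigma/(1-\sigma)^4\le\mu_0$. Then the corrected algorithm satisfies (15) and (16) with $\Delta=0$ and $B=\frac\rho{2\tau}\|u^0\|^2+\frac{2RE}{1-\sigma}$.*

*In particular, let $\bar R\ge\max\{R,\|\Pi y^0\|\}$ and $\Lambda\ge\|\lambda^\star\|$ be positive, and choose*

$$\tau=1,\quad g=\frac Nq,\quad\rho=\frac{\sqrt q\,\Lambda}{\bar R},\quad\lambda^0=0,\quad\alpha=\Big\lceil\frac{\log(70N/q)}{1-\beta}\Big\rceil.$$

*Then*

$$\max\big\{|F(\tilde x^K)-F^\star|,\ \Lambda\|r(\tilde x^K)\|\big\}\le\frac{4\sqrt q\,\Lambda\bar R}K.\tag{18}$$

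*Proof.* Lemmas III.1 and III.2 do not use (2), so they still describe $p^k$. By (17),

$$J(s^{k+1}-s^k)=Jp^k,\qquad\Pi s^{k+1}=\sum_{t\le k}U^{k-t}\Pi p^t.$$

The corrected price therefore satisfies (4). It also satisfies (5) with an initial-condition term whose norms sum to at most $2E/(1-\sigma)$, and with $H_j$ replaced by $T_j-T_{j-1}$, where

$$T_0=0,\qquad T_j=\sum_{n=1}^jU^{j-n}H_n,\qquad\|T_j\|\le\tfrac12j(j+3)\sigma^j.$$

The new kernel sums to zero, so the first two terms on the right of (14) vanish. Estimate (7) becomes

$$\sum_n\|C_n\|\le\sum_j(2j+2)\|T_j\|\le\frac43\sum_jj(j+1)(j+2)\sigma^j=\frac{8\sigma}{(1-\sigma)^4}.$$

The proof of case (b) now applies with $\kappa=0$ and $\mu=\mu_0-8\theta\sigma/(1-\sigma)^4\ge0$.

For the stated parameters, $\mu_0=1/8$ and $\sigma\le\theta\sigma\le1/70$, so the condition holds. Also, $\bar\lambda^0=0$, $\eta=\rho/q$ and $E\le\rho\theta\sigma\bar R/(1-\sigma)^2$. Hence $B\le\rho\bar R^2$. Now (16) gives $\|r(\tilde x^K)\|\le(2+\sqrt2)\sqrt q\,\bar R/K$, and (15) completes the proof. ∎

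Accuracy $\varepsilon\Lambda\bar R$ thus takes at most $\alpha\lceil4\sqrt q/\varepsilon\rceil$ communication rounds. For Tracking-ADMM, the same optimization of (15) and (16) over $\rho$ gives $\sqrt N$ in place of $\sqrt q$, even with exact averaging.

## IV. WORST-CASE EXAMPLES

We return to the uncorrected Algorithm 1 and show that Theorem III.5 is sharp. The examples are problems on which the iterates rotate forever. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit.

For $\zeta=e^{\mathrm i\omega}\ne1$, put $\delta=(\zeta-1)/(\zeta-1+\tau)$ and

$$G=\delta\Big[I+\theta V(\zeta I-V)^{-1}\big(I+\tau\zeta(\zeta I-V)^{-1}\big)\Big].\tag{19}$$

Separating $\mathbf 1$ from its orthogonal complement gives $G=G_1J+G_\perp$, where

$$G_1=\frac\theta{\zeta-1}+\theta(1-\delta)+\delta,\qquad G_\perp=\delta\Big(\Pi+\theta\sum_{j\ge1}H_j\zeta^{-j}\Big).\tag{20}$$

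**Lemma IV.1.** Let $a\in\mathbb C^{N\times n}$ have rows $a_i$, and suppose $(Gaa^*)_{ii}=-\gamma_i$ with real $\gamma_i\ge0$. Consider problem (1) with $x_i=(\xi_i,t_i)\in\mathbb C\times\mathbb R$ and

$$\mathcal X_i=\{|\xi_i|\le t_i\le1\},\qquad f_i=\rho\gamma_it_i,\qquad A_ix_i=\xi_ia_i,\qquad b=0.$$

Assumptions II.1 and II.2 hold with $x^\star=0$ and $\lambda^\star=0$, and $R^2=\sum_i\|a_i\|^2$. From a suitable initialization, Algorithm 1 has the trajectory $\hat x_i^k=(\zeta^k,1)$. Along it, $F(\tilde x^K)-F^\star=\rho\sum_i\gamma_i$ for every $K$. The minimizer in (2) is unique whenever $\gamma_i>0$.

*Proof.* The claims about the problem are immediate. Take

$$x_i^k=\big((1-\delta)\zeta^k,1\big),\qquad y^k=\tau\delta\zeta^k(\zeta I-V)^{-1}a,\qquad\lambda^k=\rho\theta\zeta(\zeta I-V)^{-1}y^k.$$

Since $|1-\delta|=\tau/|\zeta-1+\tau|\le1$, we have $x_i^k\in\mathcal X_i$. The identity $(1-\delta)(\zeta-1)=\tau\delta$ verifies step 3 and the condition on $\sum_iy_i^0$. With $d^k=\delta\zeta^ka$, substitution verifies (3) and gives $p^k+\rho d^k=\rho\zeta^kGa$.

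The derivative of the convex objective in (2) at $(\zeta^k,1)$, toward any $(\xi,t)\in\mathcal X_i$, is therefore

$$\rho\gamma_i\Big[t-1-\operatorname{Re}\big(\zeta^k\,\overline{(\xi-\zeta^k)}\big)\Big]=\rho\gamma_i\big[t-\operatorname{Re}(\zeta^k\bar\xi)\big]\ge0.$$

So $(\zeta^k,1)$ is a minimizer. If $\gamma_i>0$, then $a_i\ne0$. The objective is then strictly convex in $\xi$, and every minimizer has $t=|\xi|$, which gives uniqueness. ∎

Call the algorithm *exact* on a class of problems if $F(\tilde x^K)\to F^\star$ and $r(\tilde x^K)\to0$ for every initialization and every problem in the class that satisfies Assumptions II.1 and II.2.

**Theorem IV.2.** *Let $V$ be symmetric.*

1. *If $V\succeq0$, Algorithm 1 is exact on problems of degree at most $q$ if and only if $\theta h_q\le1$.*
2. *If $V\succeq(\tau-1)I$, it is exact on all problems if and only if $g\tau(2+\tau)\le4$.*

*In both cases, exactness comes with the rate $O(1/K)$.*

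*Proof.* Sufficiency and the rate follow from cases (d) and (c) of Theorem III.5.

For necessity, take $\zeta=-1$. Then $\delta=2/(2-\tau)$ and $G=\delta(I-\theta h(V))$. Let $v$ attain $h_q$. On its support, $v$ is an eigenvector of the corresponding principal submatrix of $h(V)$, with eigenvalue $h_q$. Hence, for all $i$,

$$(Gvv^T)_{ii}=-\delta(\theta h_q-1)v_i^2.$$

If $\theta h_q>1$, Lemma IV.1 with $a=v$ gives a problem of degree at most $q$ with steady error $\rho\delta(\theta h_q-1)>0$. For part 2, use $v=\mathbf 1/\sqrt N$ and replace $h_q$ by $h(1)$. ∎

For ADAL, $V=J$ and $h_q=h(1)q/N$. Its exact stepsize range within $(0,1]$ is therefore $\tau\le\sqrt{1+4/q}-1$.

**Theorem IV.3.** *Let $V\ne V^T$ and $\kappa=\theta\|S\|$.*

1. *If $\theta\le1$ or $\theta\|H\|<1$, there is a problem with linear costs, $n_i=3$ and $m=4$, and an initialization, for which $F(\tilde x^K)-F^\star$ is a positive constant independent of $K$.*
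2. *Fix $N$, $g$ and $\tau$. As $\sigma\to0$, this constant can be made $(1+O(\sigma))\,\rho\kappa^2R^2/4$, uniformly in $V$.*

*Proof.* **Step 1.** We find a unit vector $v\in\mathbb C^N$ with $\mathbf 1^Tv=0$ and

$$v^*(I+\theta H)v=\nu_0+\mathrm i\chi_0,\qquad\nu_0>0,\quad\chi_0>0.\tag{21}$$

Let $Y=(I-U)^{-1}$ and $Z=Y-Y^T\ne0$. Then

$$H=\tau Y^2+(1-\tau)Y-I,\qquad 2S=\tau(YZ+ZY^T)+(1-\tau)Z.$$

Since $Y+Y^T-I=Y^T(I-U^TU)Y\succeq0$, we get $2\operatorname{tr}(Z^TS)\ge\operatorname{tr}(Z^TZ)>0$. Thus $S=\Pi S\Pi\ne0$.

Consequently, the numerical range of $I+\theta H$ on $\mathbf 1^\perp\subset\mathbb C^N$ contains a nonreal point. This range is closed under conjugation, and it is convex by the Toeplitz–Hausdorff theorem. To obtain (21), it suffices to find a point in it with positive real part.

If $\theta\|H\|<1$, every point qualifies. Suppose instead that $\theta\le1$. We have

$$\operatorname{tr}\big[(I-V)^2\big]=\sum_i(1-V_{ii})^2+\sum_{i\ne j}V_{ij}V_{ji}>0.$$

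So $V$ has an eigenvalue $w\ne1$ with $\operatorname{Re}[(1-w)^2]>0$, and its eigenvector is orthogonal to $\mathbf 1$. Both $(1-w)^{-1}$ and $(1-w)^{-2}$ have positive real part. The same is then true of the corresponding eigenvalue of $I+\theta H$,

$$1-\theta+\theta\big[\tau(1-w)^{-2}+(1-\tau)(1-w)^{-1}\big].$$

**Step 2.** For small $\omega>0$, we solve

$$(Gaa^*)_{ii}=-\gamma/N\quad(i=1,\dots,N),\qquad a=[\,v,\ tc\,]\in\mathbb C^{N\times2}.\tag{22}$$

The unknowns are $\chi\in\mathbb R$ and $z\in\mathbb C^N$, where $\nu=\mathbf 1^Tz$ is real and positive. They determine

$$c=\bar z/\nu,\qquad t=\omega\sqrt{N\nu/(\theta\tau)},\qquad\gamma=\omega\chi/\tau.$$

Since $\mathbf 1^Tv=0$ and $\mathbf 1^Tc=1$,

$$(Gaa^*)_{ii}=(G_\perp v)_i\bar v_i+t^2\big(G_1/N+(G_\perp c)_i\big)\bar c_i.$$

By (20), $G_1=\theta/(\mathrm i\omega)+O(1)$ and $G_\perp=\frac{\mathrm i\omega}\tau(\Pi+\theta H)+O(\omega^2)$. Put $\phi_i=((I+\theta H)v)_i\bar v_i$. After multiplication by $\tau/\omega$, system (22) becomes

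$$-\mathrm iz+\frac\chi N\mathbf 1+\mathrm i\phi=\mathcal E(z,\omega).\tag{23}$$

Here $\mathcal E$ is continuous in $z$, and $\mathcal E=O(\omega)$ uniformly on compact subsets of $\{\nu>0\}$.

The real-linear map $L(z,\chi)=-\mathrm iz+\frac\chi N\mathbf 1$ sends $\{z:\mathbf 1^Tz\in\mathbb R\}\times\mathbb R$ to $\mathbb C^N$. Both spaces have real dimension $2N$. The coordinates of $L(z,\chi)$ sum to $\chi-\mathrm i\nu$, so $L$ is injective and hence invertible. By (21), the point $L^{-1}(-\mathrm i\phi)$ has $\nu=\nu_0$ and $\chi=\chi_0$.

Take a closed ball around this point on which $\nu\ge\nu_0/2$. For small $\omega$, the map $(z,\chi)\mapsto L^{-1}(-\mathrm i\phi+\mathcal E(z,\omega))$ sends the ball into itself. Brouwer's theorem gives a solution of (23), with $\nu=\nu_0+O(\omega)$ and $\chi=\chi_0+O(\omega)$. Thus $\gamma>0$ for small $\omega$, and Lemma IV.1 proves part 1 with the constant $\rho\gamma$.

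**Step 3.** Let $\sigma$ be small, and choose a unit vector $v$ with $Sv=\mathrm i\|S\|v$. Then $\mathbf 1^Tv=0$, $\nu_0=1+O(\sigma)$ and $\chi_0=\kappa=O(\sigma)$. The radius of the ball and the constants in Step 2 can now be chosen independently of $V$. So (22) is solvable for all $\omega$ below a threshold independent of $V$. We use the expansions

$$\delta=\frac{\mathrm i\omega}\tau+\Big(1-\frac\tau2\Big)\frac{\omega^2}{\tau^2}+O(\omega^3),$$

$$\sum_jH_j\zeta^{-j}=H+O(\sigma\omega),\qquad\operatorname{Re}G_1=\frac\theta2+O(\omega^2).$$

Summing (22) over $i$ and taking real parts gives

$$\begin{aligned}\gamma&=-\operatorname{Re}(v^*G_\perp v)-\frac{t^2}N\operatorname{Re}G_1+O(\omega^3)\\&=\frac{\kappa\omega}\tau-\Big(1-\frac\tau2\Big)\frac{\omega^2}{\tau^2}-\frac{\omega^2}{2\tau}+O(\sigma\omega^2+\omega^3).\end{aligned}$$

The choice $\omega=\tau\kappa/2$ yields $\gamma=(1+O(\sigma))\kappa^2/4$. Finally, $R^2=1+t^2\|c\|^2=1+O(\sigma^2)$, which proves part 2. ∎

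The examples in Theorem IV.3 can be made to use the customary initialization $y_i^0=A_ix_i^0$. Append to $x_i$ a variable that $\mathcal X_i$ fixes at the value $y_i^0-A_ix_i^0$, and append an identity block to $A_i$. These values sum to zero, so the constraint and the iterates are unchanged.

Theorems IV.2 and IV.3 apply to Tracking-ADMM and to C-ADAL with $\tau\le1/N$, since both have $\theta\le1$. Together with Theorem III.5, they give the following conclusion.

**Corollary IV.4.** *Let $\theta\le1$ and $q=N$. If $V$ has no real eigenvalue below $\tau-1$, then Algorithm 1 is exact on all problems if and only if $V$ is symmetric. Moreover, for fixed $N,g,\tau$ and $\sigma\to0$,*

$$(1-O(\sigma))\,\Xi\ \le\ \sup\ \limsup_{K\to\infty}\frac{F(\tilde x^K)-F^\star}{\rho R^2}\ \le\ (8+O(\sigma))\,\Xi,$$

*where the supremum is over all problems with $R>0$ and all initializations, and*

$$\Xi=\frac{\theta^2(1+\tau)^2}{16}\,\big\|W^\alpha-(W^\alpha)^T\big\|^2.$$

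*Proof.* The first claim combines Theorems IV.2 and IV.3. The estimate $\|U^j-(U^T)^j\|\le j\sigma^{j-1}\|U-U^T\|$ gives $2\|S\|=(1+\tau+O(\sigma))\|V-V^T\|$. The lower bound now follows from Theorem IV.3, and it is trivial when $\Xi=0$. The upper bound is case (b) of Theorem III.5, where $\mu\ge1/8-O(\sigma)$. ∎

## V. CONCLUSIONS

Within the stepsize and eigenvalue ranges identified above, the steady error of C-ADAL is caused by asymmetry of the consensus matrix. It affects the cost but not feasibility, and for large $\alpha$ its worst-case size is quadratic in the asymmetry. With symmetric weights, one consensus step gives exact $O(1/k)$ convergence up to a sharp stepsize threshold. The same dichotomy holds for Tracking-ADMM. On directed networks, running consensus on the accumulated prices cancels the antisymmetric term and restores exact convergence with a fixed number of consensus steps.
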